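# THE EFFICIENCY OF COMPONENT-SHAPED KERNELS FOR NORMAL MIXTURES WITH A COMMON COVARIANCE

Claude

*Autonomous unpublished manuscript*

For a multivariate normal density, the asymptotically optimal window width matrix is a multiple of the covariance matrix. We ask how much is lost by keeping to multiples of $\Sigma$ when the density is a mixture of $k\ge2$ normal densities with common covariance $\Sigma$ and arbitrary means and weights. In every dimension $d\ge2$, the worst asymptotic efficiency of this one-parameter family relative to the best full matrix is of exact order $k^{-1}\sqrt{\log k}$. For the normal kernel we also solve the finite sample problem. If the mean integrated squared error is to be at most $\varepsilon\int f^2$, with $\varepsilon\le\frac12$, the worst ratio of the required sample sizes is of exact order $k^{-1}\sqrt{\log\min(k,d/\varepsilon)}$. The constants in both results are free of the dimension. With two components the asymptotic efficiency is always at least $0.83$.

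KEYWORDS: Density estimation, dimension-free bound, mean integrated squared error, normal mixture, relative efficiency, window width matrix.

## 1. INTRODUCTION

The window width matrix of a $d$-variate kernel density estimator has $\frac12d(d+1)$ free entries. One degree of freedom sets the size of the kernel and the others set its shape. The shape is laborious to select, and a wrong shape can inflate the required sample size by a factor exponential in $d$. It is therefore useful to know when a simple feature of the density gives a safe shape.

Wand (1992) developed the error analysis of the full-matrix estimator of Deheuvels (1977), with explicit formulae for normal mixtures. For a single normal density he showed that the asymptotically optimal kernel is shaped like the density. For a trivariate mixture of two normal densities with equal covariances, he found numerically that it is shaped nearly like the components. This suggests a question. If a mixture has $k$ components with the same covariance, how badly can their locations and weights spoil a kernel of that shape?

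Earlier comparisons of parameterizations proceed density by density. Wand & Jones (1993) computed efficiencies for a collection of bivariate normal mixtures and found that sphering, which shapes the kernel by the *total* covariance, can be very poor for multimodal densities. Chacón (2009) chose the parameterization from the data. Selectors of the full matrix are given by Duong & Hazelton (2003) and Chacón & Duong (2010); see also Chacón & Duong (2018). We know of no earlier bound on the efficiency in terms of the number of components.

The closest mathematical results concern how flat a finite normal mixture can be. Ma, Wu & Yang (2024) show that, for a broad range of $M$, order $M\sqrt{\log(1/\delta)}$ components are needed to approximate univariate mixtures with means in $[-M,M]$ to accuracy $\delta$. Barletta & Dytso (2026) bound the Fisher information matrix of a normal mixture from below in terms of the order two Rényi entropy of the weights. Our Lemma 1(b) is an elementary relative of these results. However, efficiency depends on a determinant and on the power $d/4$ of an integrated squared bias. Treating the directions separately, or losing a constant factor in the bias, gives bounds which deteriorate exponentially with $d$.

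In this article we determine the worst-case efficiency up to absolute constants, for both asymptotic and exact mean integrated squared error. Whatever the dimension, the extra parameters of the full matrix are worth at most a constant multiple of $k$ in sample size. Asymptotically their greatest worth is of order $k/\sqrt{\log k}$, and this order is reached already in the plane. All comparisons are between the best non-random matrices in each class; data-driven selection is not considered.

Section 2 sets up the problem. The asymptotic comparison is made in Section 3 and the exact one in Section 4. Section 5 treats two components, including Wand's example, and Section 6 considers other mixtures. The longer proofs are in the appendix.

## 2. RELATIVE EFFICIENCY

Throughout, $d\ge2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Also $R(g)=\int g^2$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

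### 2.1. *General Densities*

Let $X_1,\dots,X_n$ be independent with density $f$, and let $K$ be a square integrable, spherically symmetric density with covariance $\mu_2(K)I$. The estimator is

$$\hat f(x;H)=n^{-1}|H|^{-1/2}\sum_{i=1}^nK\{H^{-1/2}(x-X_i)\},$$

where $H$ belongs to the class $\mathscr F$ of symmetric positive definite matrices. Its mean integrated squared error is $\mathrm{MISE}_n(H)=E\int(\hat f-f)^2$. The usual asymptotic approximation is

$$\mathrm{AMISE}(H)=n^{-1}R(K)|H|^{-1/2}+\tfrac14\mu_2(K)^2Q(H),\qquad Q(H)=\int\mathrm{tr}^2\{HG_f(x)\}\,dx,$$

with $G_f$ the Hessian of $f$. This is a strictly convex function of $H$.

Let $\mathscr A\subset\mathscr F$ be closed under positive scalar multiples. Following Wand (1992), its asymptotic relative efficiency is

$$\mathrm{ARE}(\mathscr F:\mathscr A)=\left\{\frac{\inf_{\mathscr F}\mathrm{AMISE}}{\inf_{\mathscr A}\mathrm{AMISE}}\right\}^{(d+4)/4}=\frac{\inf_{\mathscr F}|H|^{-1/2}Q(H)^{d/4}}{\inf_{\mathscr A}|H|^{-1/2}Q(H)^{d/4}}.\tag{2.1}$$

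The second form comes from minimizing over the multiples of each $H$, and shows that the ARE does not depend on $K$.

For exact comparisons we take $K=\phi_I$ and measure error relative to $R(f)$, as in Epanechnikov (1969). Let $N(\mathscr A,\varepsilon)$ be the least $n\ge1$ for which some $H\in\mathscr A$ has $\mathrm{MISE}_n(H)\le\varepsilon R(f)$, and put

$$\mathrm{RE}_\varepsilon(\mathscr F:\mathscr A)=N(\mathscr F,\varepsilon)/N(\mathscr A,\varepsilon).$$

Both efficiencies are at most one.

### 2.2. *Normal Mixtures with a Common Covariance*

Let $\mathscr M_{k,d}$ consist of the densities

$$f(x)=\sum_{l=1}^kw_l\phi_\Sigma(x-\mu_l),\qquad w_l\ge0,\quad\sum_lw_l=1.\tag{2.2}$$

The class of *component-shaped* matrices is $\mathscr C=\{h^2\Sigma:h>0\}$. The effective number of components is $\kappa=1/\sum_l w_l^2$, so that $1\le\kappa\le k$.

The efficiencies of $\mathscr C$ are unchanged by invertible linear transformations of the data. In all proofs we therefore take $\Sigma=I$, and we remain free to rotate the axes. For $\omega\in\mathbb R^d$ and $A\in\mathscr F$ write

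$$u=\omega^T\omega,\qquad v=\omega^TA\omega,\qquad s=\Big|\sum_lw_le^{i\mu_l^T\omega}\Big|^2\in[0,1],\qquad dm=\pi^{-d/2}d\omega.$$

Thus $\int e^{-v}dm=|A|^{-1/2}$, and the characteristic function of $f$ has squared modulus $se^{-u}$. Define

$$Z=\int se^{-u}\,dm=(4\pi)^{d/2}R(f),\qquad dP=Z^{-1}se^{-u}\,dm.$$

Then $P$ is a probability measure, and Parseval's identity gives $Q(A)=R(f)\int v^2\,dP$. By (2.1),

$$\mathrm{ARE}(\mathscr F:\mathscr C)=\inf\{|A|^{-1/2}:Q(A)\le Q(I)\}.\tag{2.3}$$

## 3. COMPARISON BY AMISE

We begin with an explicit bound, whose short proof shows why the dimension does no harm.

THEOREM 1. Let $f$ be given by (2.2), and put $t_{ll'}=\frac14(\mu_l-\mu_{l'})^T\Sigma^{-1}(\mu_l-\mu_{l'})$. Then

$$\mathrm{ARE}(\mathscr F:\mathscr C)\ge\sum_{l,l'}w_lw_{l'}\Big(1-\frac{2t_{ll'}}{d+2}\Big)e^{-t_{ll'}}\ge\frac1\kappa-\frac{2e^{-2-d/2}}{d+2}.$$

*Proof.* Let $F(t)=2(1+t)e^{-t}$. Whichever of $u$ and $v$ is larger,

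$$e^{-u}(v^2-u^2)\ge\int_u^v2te^{-t}\,dt=F(u)-F(v).$$

If $Q(A)\le Q(I)$, integration against $s\,dm$ gives

$$\int sF(u)\,dm\le\int F(v)\,dm=(d+2)|A|^{-1/2}.$$

The left side is evaluated from

$$\int se^{-\alpha u}\,dm=\alpha^{-d/2}\sum_{l,l'}w_lw_{l'}e^{-t_{ll'}/\alpha}\tag{3.1}$$

and its derivative at $\alpha=1$. With (2.3), this proves the first inequality. For the second, the terms with $l=l'$ sum to $1/\kappa$, and $\{1-2t/(d+2)\}e^{-t}$ is least at $t=2+d/2$. ∎

The subtracted term is below $0.025$, but for fixed $d$ it makes the bound empty when $k$ is large. The true order is in fact slightly better than $1/k$.

THEOREM 2. Every density (2.2) satisfies

$$\mathrm{ARE}(\mathscr F:\mathscr C)\gtrsim\kappa^{-1}(1+\log\kappa)^{1/2}.\tag{3.2}$$

For all $d\ge2$ and $k\ge2$,

$$\inf_{f\in\mathscr M_{k,d}}\mathrm{ARE}(\mathscr F:\mathscr C)\asymp\frac{\sqrt{\log k}}k.$$

See the appendix for the proof. The worst order is attained by placing the means on a line, with tapered weights and spacing of order $(\log k)^{-1/2}$. The components then merge into a ridge of length about $k/\sqrt{\log k}$. Its ripples are small enough for a full matrix to smooth along the ridge on that scale.

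## 4. COMPARISON BY MISE

AMISE can be a poor guide to MISE at realistic sample sizes even for univariate normal mixtures (Marron & Wand, 1992). It is therefore desirable to have a result which involves no limit in $n$.

THEOREM 3. Let $K=\phi_I$ and $0<\varepsilon\le\frac12$. Every density (2.2) satisfies

$$\mathrm{RE}_\varepsilon(\mathscr F:\mathscr C)\gtrsim\kappa^{-1}\{1+\log\min(\kappa,d/\varepsilon)\}^{1/2}.\tag{4.1}$$

For all $d\ge2$ and $k\ge2$,

$$\inf_{f\in\mathscr M_{k,d}}\mathrm{RE}_\varepsilon(\mathscr F:\mathscr C)\asymp\frac{\sqrt{\log\min(k,d/\varepsilon)}}k.$$

This is also proved in the appendix. At modest accuracy in low dimensions the ripples of the ridge matter little, and the full matrix can gain a factor of order $k$. The asymptotic order takes over once $\varepsilon\le d/k$. In particular, it applies for every $\varepsilon\le\frac12$ when $d\ge k$. The constants produced by our proofs of Theorems 2 and 3 are crude, so for small $k$ Theorems 1 and 4 are numerically more useful.

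## 5. EXAMPLE

For two components, the observation in Wand (1992) reflects a general fact.

THEOREM 4. If $f\in\mathscr M_{2,d}$, then $\mathrm{ARE}(\mathscr F:\mathscr C)\ge0.83$.

*Proof.* Put $\mu_1-\mu_2$ on the first axis, and let

$$z=2t_{12},\qquad p=\frac{2w_1w_2\,ze^{-z/2}}{w_1^2+w_2^2+2w_1w_2e^{-z/2}}\le\frac z{1+e^{z/2}},\qquad\nu=1-\tfrac12p(4-z+p).$$

Under $P$ the coordinates of $\sqrt2\,\omega$ are independent. The first has second moment $1-p$ and fourth moment $3-6p+pz$, and the rest are standard normal. By convexity and symmetry, the optimal matrix is a multiple of $A=\mathrm{diag}(a,1,\dots,1)$ for some $a>0$. For such matrices $Q(A)$ is proportional to

$$q(a)=\{(1-p)a+d-1\}^2+2(\nu a^2+d-1),\tag{5.1}$$

and $\mathrm{ARE}=\min_aa^{-1/2}\{q(a)/q(1)\}^{d/4}$. For $y>0$, the arithmetic–geometric mean inequality gives

$$a^{-1/d}(ya+d-1)\ge dy^{1/d}\ge(ye^{1-y})^{1/d}(y+d-1).$$

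Applying this to each term of (5.1), with $a^2$ in place of $a$ in the second, yields

$$\mathrm{ARE}\ge\min\big[\{(1-p)e^p\}^{1/2},\ (\nu e^{1-\nu})^{1/4}\big].$$

Now $p\le0.56$, because $\max_z(z-0.56e^{z/2})=2\log(2/0.56)-2<0.56$. Also $p(4-z)\le\frac54$, because $z(4-z)\le\frac54(2+z/2+z^2/8)$. Finally $pz\le z^2e^{-z/2}\le16e^{-2}$. Hence $0.218\le\nu\le2.1$, and both entries of the minimum exceed $0.83$. ∎

Wand's trivariate example has equal weights and $z=2.5$. Formula (5.1) gives $a=1.75$ and $\mathrm{ARE}(\mathscr F:\mathscr C)=0.93$. He obtained $0.40$ for the class $\mathscr D$ of diagonal matrices, which has three parameters.

Sphering corresponds to $a=1+2w_1w_2z$ in (5.1). With equal weights its efficiency tends to zero as $z\to\infty$. Thus the total covariance has no guarantee comparable to Theorem 4.

## 6. OTHER MIXTURES

### 6.1. *Non-normal Components*

The bound (3.2) remains true if $\phi_\Sigma$ in (2.2) is replaced by a scale mixture $\int\phi_{t\Sigma}\,d\Pi(t)$ with square integrable second derivatives, such as a multivariate $t$ density.

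To see this, let $Q_t$ be the form $Q$ for the normal mixture with the same means and weights and with covariance $tI$. Parseval's identity gives

$$Q=\iint Q_{(t+t')/2}\,d\Pi(t)\,d\Pi(t').$$

If $Q(A)\le Q(I)$, then $Q_t(A)\le Q_t(I)$ for some $t>0$. The claim now follows from (2.3) and (3.2).

### 6.2. *Unequal Covariances*

If the common covariance is diagonal, then $\mathscr C\subset\mathscr D$ and (3.2) applies to $\mathrm{ARE}(\mathscr F:\mathscr D)$. One might hope that it is enough for every component to have a diagonal covariance. It is not.

THEOREM 5. There is an absolute $c>0$ such that, for every even $k$, some mixture of $k$ normal densities on $\mathbb R^k$, all with diagonal covariances, has $\mathrm{ARE}(\mathscr F:\mathscr D)\le e^{-ck}$.

The construction is in the appendix. We do not know whether Theorem 2 extends to covariances which are proportional but unequal.

## APPENDIX

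### *Four Lemmas*

Let $b(t)=(1-e^{-t})^2$, so that $0\le b'(t)\le2t$ for $t\ge0$. For the normal kernel, the integrated squared bias divided by $R(f)$ is

$$B(H)=\int b(\tfrac12\omega^TH\omega)\,dP.$$

We use repeatedly the bounds $dP\le Z^{-1}e^{-u}dm\le Z^{-1}dm$ and

$$m(v\le t)=|A|^{-1/2}t^{d/2}/\Gamma(1+d/2)\le|A|^{-1/2}(2et/d)^{d/2}.\tag{A.1}$$

Write $\log^+t=\max(\log t,0)$. The first lemma exploits the positivity of the weights. Part (a) is analogous to a lattice inequality of Banaszczyk (1993), and part (b) uses Wiener's device of testing against a positive definite function (see Shapiro, 1975).

LEMMA 1. (a) $\kappa Z\ge1$ and $\int e^{u/2}\,dP\le2^{d/2}$.

(b) If $P(|\omega_1|>1)\le\delta$, then $\kappa Z\gtrsim\{1+\log^+(1/\delta)\}^{1/2}$.

*Proof.* Part (a) follows from (3.1) with $\alpha=1$ and $\alpha=\frac12$. For (b) we may assume $\delta\le1$. Put $T^2=1+\log(1/\delta)$ and

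$$F(\omega)=(1-|\omega_1|/T)_+\exp(\omega_1^2-u).$$

This function has a non-negative Fourier transform, so the cross terms of $s$ contribute non-negatively to $\int sF\,dm$. Therefore

$$\frac T{\kappa\sqrt\pi}=\frac1\kappa\int F\,dm\le\int sF\,dm\le Z(e+e^{T^2}\delta)=2eZ.\qquad∎$$

The next lemma gains a factor when the determinant of $A$ is spread over many eigenvalues. The factor plays the role of the square-root correction to a Chernoff bound (Bahadur & Ranga Rao, 1960).

LEMMA 2. Let $\lambda\ge1$ and let the eigenvalues $a_i$ of $A$ be at most $e^{\lambda-1}$. Put $L=\log^+|A|$ and $\chi=(1+L/\lambda)^{-1/2}$. Then $\chi\ge(1+d)^{-1/2}$ and

$$\int e^{-v-|v-u|/4}\,dm\lesssim\chi|A|^{-1/2}.$$

*Proof.* The first claim holds because $L\le d\lambda$. The integral equals $|A|^{-1/2}Ee^{-|Y|/4}$, where $Y=\sum\beta_i\xi_i$, $\beta_i=1-1/a_i<1$, and the $\xi_i$ are independent gamma variables of shape $\frac12$ and unit scale. We may assume $L\ge16\lambda$, since otherwise $\chi\gtrsim1$.

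Write $Y=Y_0-Y_1$, where $Y_0$ collects the terms with $\beta_i\ge-1$. Let $V$ be the sum of $\beta_i^2$ over those terms.

Suppose first that $V\ge L/(2\lambda)$, so that $V\ge8$. The characteristic function of $Y$ has modulus at most

$$\prod_{\beta_i\ge-1}(1+t^2\beta_i^2)^{-1/4}\le(1+t^2)^{-V/4}\le(1+Vt^2/4)^{-1}.$$

By Fourier inversion the density of $Y$ is at most $V^{-1/2}\lesssim\chi$, which suffices.

Suppose instead that $V<L/(2\lambda)$. For $\beta_i\ge-1$ we have

$$\log a_i=-\log(1-\beta_i)\le\beta_i+\beta_i^2(\tfrac12+\log^+a_i)\le\beta_i+\lambda\beta_i^2,$$

by the power series when $\beta_i>0$ and by Taylor's theorem otherwise. The remaining indices have $\log a_i<0$. Hence $EY_0\ge(L-\lambda V)/2\ge L/4$ and $\mathrm{Var}\,Y_0=V/2\le L/4$. Chebyshev's inequality gives $\Pr(Y_0<L/8)\le16/L$.

The variable $Y_1$ is independent of $Y_0$. It is either zero or of the form $SG$, where $G$ is the sum of the relevant $\xi_i$ and $S\ge1$ is independent of $G$. By Stirling's inequality, a gamma density of shape at least $\frac12$ is at most $t^{-1/2}$ at $t$. The same is then true of the density of $SG$. On the event $Y_0\ge L/8$, split according to whether $Y_1\le L/16$. This gives

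$$Ee^{-|Y|/4}\le16/L+e^{-L/64}+8(L/16)^{-1/2}\lesssim\chi.\qquad∎$$

The main step compares the volumes of two kernels with equal bias.

LEMMA 3. Suppose $B(H)\le\varepsilon\le\frac12$, and let $h$ be the unique positive solution of $B(h^2I)=B(H)$. Then

$$h^d|H|^{-1/2}\gtrsim\kappa^{-1}\{1+\log\min(\kappa,d/\varepsilon)\}^{1/2}.$$

*Proof.* The solution exists because $B(h^2I)$ increases continuously from 0 to 1. Put $\tau=h^2/2$ and $A=H/h^2$. We must bound $|A|^{-1/2}$ from below, given that

$$\int b(\tau v)\,dP=\int b(\tau u)\,dP\le\varepsilon.\tag{A.2}$$

Rotate so that $A$ is diagonal with its largest eigenvalue $a$ first. By (A.2), $a\ge1$ and

$$P(|\omega_1|>1)\le\varepsilon/b(\tau).\tag{A.3}$$

*Step 1: large $\tau$.* Suppose $\tau>40/d$. Since $b(3)>0.9$, (A.2) gives $P(\tau v\le3)\ge0.4$. By (A.1), $0.4Z\le|A|^{-1/2}2^{-d/2}$. The right side of (A.3) is at most $C\varepsilon d^2$, so Lemma 1(b) yields

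$$\kappa|A|^{-1/2}\gtrsim2^{d/2}\big[1+\log^+\{1/(C\varepsilon d^2)\}\big]^{1/2}\gtrsim\{1+\log(d/\varepsilon)\}^{1/2}.$$

This settles the case.

From now on $\tau\le40/d\le20$. Take $\lambda=1+\log a$, define $L$ and $\chi$ as in Lemma 2, and put

$$\eta=\chi|A|^{-1/2}/Z.$$

*Step 2: three probability bounds.* When $v<u$,

$$e^{-u}\{b(\tau u)-b(\tau v)\}\le\tau^2e^{-u}(u^2-v^2)\lesssim\tau^2(1+v)e^{-v-|v-u|/4}.$$

Integrate the last expression with respect to $m$. On $v\le2d$, Lemma 2 gives a bound of order $\tau^2d\chi|A|^{-1/2}$. On $v>2d$, the inequality $(1+v)e^{-v/2}\le(1+2d)e^{-d}$ gives the bound $\tau^2(1+2d)e^{-d}2^{d/2}|A|^{-1/2}$. This is of no larger order, since $\chi\ge(1+d)^{-1/2}$. By the equality in (A.2),

$$\int\{b(\tau v)-b(\tau u)\}_+\,dP=\int\{b(\tau u)-b(\tau v)\}_+\,dP\lesssim\tau^2d\,\eta.$$

For $t>0$ let $\mathscr E_t=\{\tau u\le80,\ v\ge d/20,\ v-u\ge t\}$. On this set,

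$$\begin{aligned}b(\tau v)-b(\tau u)&=e^{-\tau u}(1-e^{-\tau(v-u)})(2-e^{-\tau u}-e^{-\tau v})\\&\ge e^{-80}(1-e^{-\tau t})(1-e^{-\tau d/20})\gtrsim\tau d\min(\tau t,1).\end{aligned}$$

Markov's inequality gives the first of the following bounds. The second comes from (A.1) and $\chi\ge(1+d)^{-1/2}$, and the third from Lemma 1(a):

$$P(\mathscr E_t)\lesssim\eta(t^{-1}+\tau),\qquad P(v<d/20)\lesssim\eta/d,\qquad P(\tau u>80)\le2^{d/2}e^{-40/\tau}\le e^{-20/\tau}.\tag{A.4}$$

*Step 3: $\eta\gtrsim1$.* On $\{v-u<1\}$ we have $e^{-u}\lesssim e^{-v-|v-u|/4}$, so $P(v-u<1)\lesssim\eta$ by Lemma 2. This set and the three sets in (A.4), with $t=1$, cover $\mathbb R^d$. Since $e^{-20/\tau}\le e^{-1}$, it follows that $1-e^{-1}\lesssim\eta$.

*Step 4: concentration of $\omega_1$.* We claim that

$$P(|\omega_1|>1)\lesssim\eta(a^{-1}+\tau).\tag{A.5}$$

By (A.4) and Step 3, the sets $\mathscr E_{a/4}$ and $\{\tau u>80\}$ obey this bound. The set $\{|\omega_1|>1,\ v<d/20\}$ is empty unless $a<d/20$, so it also obeys the bound.

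It remains to consider $\{|\omega_1|>1,\ v-u<a/4\}$. Put $\tilde v=v-a\omega_1^2/2$. On this set $\tilde v-u<-a/4$, and so

$$e^{-u}\le e^{-3a/16}e^{-\tilde v-|\tilde v-u|/4}.$$

The matrix of $\tilde v$ has determinant $|A|/2$ and eigenvalues at most $a$. Lemma 2, with the same $\lambda$, bounds the probability of the set by a constant times $\eta e^{-3a/16}$. This proves (A.5).

*Step 5: conclusion.* By (A.3) we also have $P(|\omega_1|>1)\lesssim\varepsilon/\tau^2$. Moreover

$$\min(\tau,\varepsilon/\tau^2)\le\min(40/d,\varepsilon^{1/3})\le(40\varepsilon/d)^{1/4}.$$

Combining these facts with (A.5) and Step 3 gives

$$P(|\omega_1|>1)\le C\eta e^{-\lambda_*},\qquad\lambda_*=\min\{\lambda,\,1+\tfrac14\log(d/\varepsilon)\}.$$

If $C\eta\le e^{\lambda_*/2}$, then Lemma 1(b) and Step 3 give $\kappa Z\eta\gtrsim\lambda_*^{1/2}$. Otherwise the same bound follows from $\kappa Z\ge1$. Thus

$$\kappa|A|^{-1/2}=\kappa Z\eta/\chi\gtrsim\{\lambda_*(1+L/\lambda)\}^{1/2}\gtrsim[1+\min\{L,\log(d/\varepsilon)\}]^{1/2},$$

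where the last step is checked separately for the two possible values of $\lambda_*$. This is the assertion if $L\ge\log\kappa$. If $L<\log\kappa$, then directly $\kappa|A|^{-1/2}\ge\kappa^{1/2}\ge(1+\log\kappa)^{1/2}$. ∎

We now construct the ridge. Given $2\le q\le k$ and $0<c_0\le\frac12$, set

$$r=\lfloor(k+2)/3\rfloor,\qquad\Delta=c_0(\log q)^{-1/2},\qquad M=r\Delta.$$

Then $c_0k/(3\sqrt{\log q})\le M\le k$. Let $f$ be the convolution of $\phi_I$ with the law of $(\Delta(U_1+U_2+U_3),0,\dots,0)^T$, where the $U_i$ are independent and uniform on $\{1,\dots,r\}$. This mixture has $3r-2\le k$ components.

LEMMA 4. For this density, $u'=u-\omega_1^2$ is independent of $\omega_1$ under $P$ and has the gamma distribution of shape $(d-1)/2$. If $M\ge1$ and $J=\{|\omega_1|\le\pi/\Delta\}$, then, with constants independent of $c_0$,

$$\int_J(M\omega_1)^4\,dP\lesssim1,\qquad\int_{J^c}(1+\omega_1^4)\,dP\lesssim c_0q^{-4}.$$

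In particular, $\int(M\omega_1)^4\,dP\lesssim1$ when $M\ge1$ and $q=k$.

*Proof.* Here $s=[\sin(M\omega_1/2)/\{r\sin(\Delta\omega_1/2)\}]^6$ depends only on $\omega_1$, which gives the first statement. Since $s\gtrsim1$ for $|\omega_1|\le1/M$, the $P$-density of $\omega_1$ is at most a constant times $Mse^{-\omega_1^2}$.

On $J$ we have $s\le\min\{1,(\pi/M|\omega_1|)^6\}$. This gives the first bound, and shows that $Ms$ has a bounded integral over each period. As $(1+t^4)e^{-t^2}\lesssim e^{-t^2/2}$ and $q\ge2$, the second integral is at most a constant times

$$\sum_{j\ge1}\exp\{-(2j-1)^2\pi^2/(2\Delta^2)\}\lesssim q^{-\pi^2/(2c_0^2)}\lesssim c_0q^{-4}.\qquad∎$$

### *Proof of Theorem 2*

Let $Q(A)\le Q(I)$ and $0<\alpha<1$. By dominated convergence, $B(tH)/t^2\to Q(H)/\{4R(f)\}$ as $t\downarrow0$. Hence for small $t$,

$$B(t\alpha A)<B(tI)\le1/(2\kappa).$$

Apply Lemma 3 with $H=t\alpha A$ and $\varepsilon=1/(2\kappa)$. The matching $h$ has $h^2<t$, so $|\alpha A|^{-1/2}\gtrsim\kappa^{-1}(1+\log\kappa)^{1/2}$. Letting $\alpha\uparrow1$ and using (2.3) proves (3.2). Its right side decreases in $\kappa$, so $\kappa$ may be replaced by $k$.

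For the reverse bound, take the ridge with $q=k$ and $c_0=\frac12$. It suffices to show that $\mathrm{ARE}\lesssim1/M$, which is trivial if $M<1$. Otherwise let $A=\mathrm{diag}(M^2,1,\dots,1)$. Since $\int u'^2\,dP=(d^2-1)/4$, Lemma 4 gives

$$\int v^2\,dP\le\int u'^2\,dP+Cd\le(1+C'/d)\int u^2\,dP.$$

By (2.1), $\mathrm{ARE}\le M^{-1}(1+C'/d)^{d/4}\lesssim1/M$. ∎

### *Proof of Theorem 3*

We first express the sample size in terms of $B$. For $t>0$ put

$$\theta_t=t^{-d/2}|H|^{1/2}Z\int e^{-\omega^TH\omega/t}\,dP=E\exp\{-\tfrac t4(X_1-X_2)^TH^{-1}(X_1-X_2)\}.$$

Parseval's identity gives

$$\mathrm{MISE}_n(H)/R(f)=B(H)+n^{-1}Z^{-1}|H|^{-1/2}(1-\theta_1).$$

Suppose $B(H)\le\frac12$. The triangle inequality in $L^2(P)$ gives $\int e^{-\omega^TH\omega}dP\ge(1-2^{-1/2})^2>\frac1{12}$, so $Z|H|^{1/2}\le12\theta_1$. On the other hand, Jensen's inequality gives

$$Z|H|^{1/2}\ge24^{d/2}\theta_{24}\ge24\theta_1^{24}.$$

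Thus $\theta_1^{23}\le\frac12$ and $1-\theta_1\asymp1$. Since $Z|H|^{1/2}\le12$, rounding $n$ up to an integer costs only a constant factor. For $\mathscr A=\mathscr F$ or $\mathscr C$ we obtain

$$ZN(\mathscr A,\varepsilon)\asymp\inf\left\{\frac{|H|^{-1/2}}{\varepsilon-B(H)}:H\in\mathscr A,\ B(H)<\varepsilon\right\}.\tag{A.6}$$

Now (4.1) follows from (A.6) and Lemma 3. Again $\kappa$ may be replaced by $k$.

For the reverse bound, take the ridge with $q=\min(k,d/\varepsilon)$ and an absolute constant $c_0$ to be fixed below. It suffices to show that $\mathrm{RE}_\varepsilon\lesssim1/M$, and we may assume $M\ge1$. Put $\psi(\tau)=\int b(\tau u')\,dP$, which does not depend on $c_0$, and define $\tau_0$ by $\psi(\tau_0)=\varepsilon$. Jensen's inequality and $b(t)\le t^2$ give

$$\{1-(1+\tau)^{-(d-1)/2}\}^2\le\psi(\tau)\le\tau^2d^2/4.$$

Hence $\tau_0d\ge2\sqrt\varepsilon$ and $1+(d-1)\tau_0\le(1-\sqrt\varepsilon)^{-2}$, so that $\tau_0d\asymp\sqrt\varepsilon$.

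*The class $\mathscr C$.* We have $B(2\tau I)\ge\psi(\tau)$, so only $\tau<\tau_0$ is relevant in (A.6). For such $\tau$, $\psi(\tau)\ge\varepsilon(\tau/\tau_0)^2$ because $b(t)/t^2$ decreases. Since $t^{d/2}(1-t^2)\le4/d$ on $(0,1)$,

$$ZN(\mathscr C,\varepsilon)\gtrsim(2\tau_0)^{-d/2}d/\varepsilon.\tag{A.7}$$

*The class $\mathscr F$.* Let $\tau_1=(1-1/d)\tau_0$. The probability $P(d/8\le u'\le d)$ is positive for each $d$ and tends to one, so it is bounded away from zero. As $\tau_0d\lesssim1$, it follows that $\psi'\gtrsim\tau_0d^2$ on $[\tau_1,\tau_0]$. Therefore

$$\psi(\tau_1)\le\varepsilon-c_1\varepsilon/d$$

for an absolute $c_1>0$. Take $H=2\tau_1\,\mathrm{diag}(c_0M^2,1,\dots,1)$, and bound $B(H)-\psi(\tau_1)$ using

$$b(t+t')-b(t)\le\min(1,\,2tt'+t'^2),\qquad t=\tau_1u',\quad t'=\tau_1c_0(M\omega_1)^2.$$

By Lemma 4, the contribution of $J$ is $\lesssim c_0\tau_0^2d\asymp c_0\varepsilon/d$. If $q=k$, the same argument covers $J^c$. If $q=d/\varepsilon$, the contribution of $J^c$ is at most $P(J^c)\lesssim c_0\varepsilon/d$.

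None of these constants depends on $c_0$, so we can fix $c_0$ small enough that $B(H)\le\varepsilon-c_1\varepsilon/(2d)$. Since $(1-1/d)^{-d/2}\le2$, (A.6) gives

$$ZN(\mathscr F,\varepsilon)\lesssim M^{-1}(2\tau_0)^{-d/2}d/\varepsilon.$$

Comparison with (A.7) completes the proof. ∎

### *Proof of Theorem 5*

Let $g(x)=\frac12\phi_I(x)+\frac12\phi_I\{x-(1,1)^T\}$ on $\mathbb R^2$, and let $Q_g$ be its form $Q$. By (5.1) with $z=1$, its unique AMISE-optimal matrix has eigenvectors $(1,\pm1)^T$ and eigenvalue ratio $\{3/(3-5p)\}^{1/2}\ne1$. This matrix is not diagonal. So if $q_{\mathscr F}$ and $q_{\mathscr D}$ are the minima of $Q_g$ over the full and diagonal matrices of determinant one, then $\rho=q_{\mathscr F}/q_{\mathscr D}<1$.

Divide the coordinates of $\mathbb R^k$ into $k/2$ pairs. Let $f_j$ be the product of $g$ in the $j$th pair and the $N(0,\sigma^2I)$ density in the other coordinates. Let $f$ be the average of translates of $f_1,\dots,f_{k/2}$. It has $k$ components, each with diagonal covariance.

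Send the distances between the translates to infinity, so that the cross terms in $Q$ vanish, and then let $\sigma\to\infty$. After normalization, $Q(H)$ converges to $\sum_jQ_g(H_{jj})$, where the $H_{jj}$ are the $2\times2$ diagonal blocks of $H$.

The limit is a positive definite quadratic form on the space of diagonal matrices. Hence the minimum over diagonal $H$ of determinant one converges, and by the arithmetic–geometric mean inequality its limit is $\frac12kq_{\mathscr D}$. A fixed block diagonal matrix of determinant one gives the limit $\frac12kq_{\mathscr F}$. By (2.1), the limit superior of $\mathrm{ARE}(\mathscr F:\mathscr D)$ is at most $\rho^{k/4}$. Some member of the family therefore has $\mathrm{ARE}(\mathscr F:\mathscr D)\le\rho^{k/8}$. ∎
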